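# How far averages of transformed *P*-values can be improved under hidden dependence

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** The location based estimator (LBE) of Dalmasso, Broët and Moreau estimates the proportion of true null hypotheses by an average of $m$ transformed *P*-values. Such an average is conservative in expectation whatever the dependence between the tests. We ask how much any other estimator can gain if it must remain conservative when the *P*-values share a hidden factor.

**Results:** We assume that the marginal density $f$ is non-increasing and measure errors from $f(1)$. For every estimator that is conservative under finite mixtures of i.i.d. laws, there is one average of transformed *P*-values with two properties at all $f$ simultaneously. Its bias is no larger, and its mean square error under independence is at most $e$ times as large, plus $m^{-2}$. The constant $e$ is sharp. For bounded $f$, we find the exact least asymptotic bias compatible with a mean square error $\lambda/m$ under the complete null. Positive correlations of order $m^{-1/2}$ already force this bias. If conservativeness is only required for correlations $o(m^{-1/2})$, the bias can be removed.

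## 1 INTRODUCTION

Estimates of the false discovery rate (FDR) rest on an estimate of the proportion $\pi_0$ of true null hypotheses. Underestimating $\pi_0$ understates the FDR, so the estimator is usually asked to have a non-negative bias.

Dalmasso *et al.* (2005) proposed to average a transformation of the *P*-values. Their LBE uses a power of $-\ln(1-p)$, taken as high as a bound on the null variance permits. The estimators of Storey (2002) and Pounds and Cheng (2006) are built on averages of the same kind. Meah and Döhler (2023) proved plug-in FDR control under independence for bounded non-decreasing transformations with a safety margin, and studied how to choose one.

Many other estimators are nonlinear (Langaas *et al.*, 2005; Patra and Sen, 2016). Gao and Roquain (2026) minimize Storey's estimator over its threshold and obtain optimal power in the independent and conformal settings. Rates and lower bounds under independence are given by Neuvial (2013) and Nguyen and Matias (2014).

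Averages have a property that these comparisons do not take into account: their expectation depends on the marginal distribution alone. A hidden batch effect that preserves this distribution cannot make them anticonservative. We show that this property nearly characterizes them. Any estimator that stays conservative under hidden factors is matched by a single average at every non-increasing density, in bias and, up to a factor $e$ and a term $m^{-2}$, in mean square error under independence. We also determine how weak the dependence must be before root-$m$ precision under the complete null becomes compatible with consistency at every such density.

Two earlier lines of work are close in spirit. Linear estimators of a density at a point are nearly minimax over convex classes (Donoho and Liu, 1991). That result compares worst-case risks and leaves room for adaptive estimators to be much better at particular densities, whereas our comparison holds density by density. Validity over a large class of joint laws is also known to force linearity, for unbiased regression estimators (Portnoy, 2022) and for admissible merging of e-values (Vovk and Wang, 2021; Wang, 2025). We share the use of convex duality with the last of these. Our change of measure is the Hammersley–Chapman–Robbins argument, as used by Brown and Low (1996) and Derumigny and Schmidt-Hieber (2023).

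Section 2 sets out the framework. Section 3 gives the lower bound and Section 4 an estimator attaining its constant. Section 5 treats vanishing correlations, and Section 6 applies the results to LBE. Proofs are in the Appendix.

## 2 FRAMEWORK FOR CONSERVATIVE ESTIMATION UNDER DEPENDENCE

Let $P_1,\dots,P_m$ have common marginal density
$$f=\pi_0+(1-\pi_0)f_1 .$$
We assume that $f$ belongs to the set $\mathcal F$ of non-increasing densities on $[0,1]$, taken left-continuous. The largest $\pi_0$ compatible with $f$ is $f(1)$, and we measure errors from this value.

Write $E_g$ for expectation when the *P*-values are i.i.d. with density $g$, and $E_0$ when they are i.i.d. uniform. An *estimator* is any function $T$ of the *P*-values with $E_0T^2<\infty$. Put
$$R(T,f)=E_f\{T-f(1)\}^2,\qquad R_0(T)=E_0(T-1)^2 .$$

A *latent class law* is a finite mixture $Q=\sum_r w_r\,g_r^{\otimes m}$, where the $g_r$ are bounded densities on $[0,1]$. One hidden class is drawn for the whole experiment, and the *P*-values are i.i.d. given that class. The marginal density is $\sum_r w_rg_r$.

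**Definition.** An estimator $T$ is *conservative* if $E_QT\ge f(1)$ for every latent class law $Q$ whose marginal density $f$ lies in $\mathcal F$.

Let $\mathcal A$ be the set of non-negative, non-decreasing functions $\varphi$ on $[0,1)$ with $\int\varphi=1$ and $\int\varphi^2<\infty$. For $\varphi\in\mathcal A$, set
$$\hat\pi_\varphi=\frac1m\sum_{i=1}^m\varphi(P_i),\qquad v(\varphi)=\int(\varphi-1)^2=mR_0(\hat\pi_\varphi).$$
Under any joint law with marginal $f\in\mathcal F$,
$$f(1)\le E\hat\pi_\varphi=\int\varphi f\le1, \tag{1}$$
where the last step is Chebyshev's integral inequality. In particular $\hat\pi_\varphi$ is conservative.

LBE corresponds to $\varphi(p)=\{-\ln(1-p)\}^n/n!$. Storey's estimator with threshold $1-h$, denoted $S_h$, corresponds to $\varphi=h^{-1}1_{(1-h,1]}$.

## 3 A GENERAL LOWER BOUND

The following theorem holds for every $m$. It assumes no symmetry, monotonicity or smoothness of $T$.

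**Theorem 1.** *For every conservative estimator $T$ there is a $\varphi\in\mathcal A$ such that:*

*(i) $E_Q\hat\pi_\varphi\le E_QT$ for every latent class law $Q$ with marginal in $\mathcal F$, and $E_f\hat\pi_\varphi\le E_fT$ for every $f\in\mathcal F$ with $E_f|T|<\infty$;*

*(ii) for every $f\in\mathcal F$,*
$$R(\hat\pi_\varphi,f)\le e\,R(T,f)+m^{-2}. \tag{2}$$

The proof is in Appendix 8.1. The transformation depends on $T$ and $m$, but not on $f$. So the theorem also limits what can be gained by choosing the power in LBE, or the threshold in Storey's estimator, from the data. If the resulting estimator is conservative, a fixed transformation matches it in the sense of (i) and (ii).

To make the bound explicit, define for $v>0$
$$B_f(v)=\inf\Big\{\int\varphi f-f(1):\ \varphi\in\mathcal A,\ v(\varphi)\le v\Big\}.$$
By Theorem 1, a conservative estimator with $R_0(T)\le l$ satisfies
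$$E_fT-f(1)\ge B_f(eml+1/m) \tag{3}$$
at every $f\in\mathcal F$ with $E_f|T|<\infty$.

Computing $B_f$ is an elementary quadratic problem. Its solution has the truncated form familiar from optimal kernels (Sacks and Ylvisaker, 1981).

**Lemma.** *Let $f\in\mathcal F$ and $v>0$. For $c>f(1)$, put $A_c=\int(c-f)_+$ and $\varphi_c=(c-f)_+/A_c$.*

*(a) If $v(\varphi_c)=v$, then $\varphi_c$ is a minimizer and $f(1)+B_f(v)=c-A_c(1+v)$. If there is no such $c$, then $B_f(v)=0$.*

*(b) The infimum is always attained. It is positive if $f(p)>f(1)$ for all $p<1$.*

## 4 AN ESTIMATOR ATTAINING THE FACTOR *e*

Every non-constant transformation can be improved by the full factor $e$ under the complete null. Fix a non-constant $\varphi\in\mathcal A$. Put $K=m^{1/8}$ and
$$u=\min(\varphi,K)-\int\min(\varphi,K),\qquad \bar u=\frac1m\sum_i u(P_i),\qquad t=\Big(m\int u^2\Big)^{-1/2},$$
$$L=\prod_{i=1}^m\{1+tu(P_i)\},\qquad \gamma=\frac{(1-1/m)^{m-1}}{tm},\qquad q=\exp(-m^{1/4}/2).$$
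Define
$$T_m^{*}=\hat\pi_\varphi+(\gamma L-\bar u)\,1\{\bar u\ge-m^{-1/4}\}+2Kq. \tag{4}$$

Near the complete null, (4) replaces the sum $\bar u$ by the product $\gamma L$. The product has an expectation at least as large under every i.i.d. law, but a smaller second moment under the null. The switch between two estimators follows Hodges' superefficiency construction (Le Cam, 1953).

**Theorem 2.** *The estimator $T_m^*$ is conservative for all large $m$. As $m\to\infty$,*
$$\frac{R_0(\hat\pi_\varphi)}{R_0(T_m^*)}\to e,$$
*and $E_f(T_m^*-\hat\pi_\varphi)^2=o(1/m)$ for every fixed non-uniform $f\in\mathcal F$. Moreover, Theorem 1(ii) fails for all large $m$ if $e$ is replaced by a smaller constant.*

## 5 VANISHING CORRELATIONS

Theorem 1 asks for protection against hidden factors of any strength. Its asymptotic consequence for the bias needs much less.

Say that a joint law has *correlation at most $\rho$*, where $\rho\ge0$, if
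$$\operatorname{Cov}\{u(P_i),u(P_j)\}\le\rho\operatorname{Var}u(P_i)$$
for all $i\ne j$ and all $u$ with finite variance. Call $T$ *$\rho$-conservative* if $E_QT\ge f(1)$ for the latent class laws with marginal $f\in\mathcal F$ and correlation at most $\rho$.

**Theorem 3.** *Let $f\in\mathcal F$ be bounded and non-uniform, and let $\lambda>0$. There is a finite $\kappa=\kappa(f,\lambda)$ with the following property. If $T_m$ is $\kappa m^{-1/2}$-conservative for all large $m$ and $\limsup mR_0(T_m)\le\lambda$, then*
$$\liminf_{m\to\infty}\,\{E_fT_m-f(1)\}\ge B_f(e\lambda). \tag{5}$$
*Equality holds for some sequence of conservative estimators satisfying the same bound on $R_0$.*

The dependent laws used to prove (5) have only two classes and fit the usual two-group model:

- The statuses of the hypotheses are i.i.d. and independent of the class.
- Given the statuses, the null *P*-values are exactly uniform and the others are independent of everything else.
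- Given the statuses, the positive regression dependence condition of Benjamini and Yekutieli (2001) holds.

The order $m^{-1/2}$ is the exact threshold.

**Theorem 4.** *There exist estimators $T_m$, $\rho_m$-conservative for all large $m$, such that $R_0(T_m)=O(1/m)$ and $R(T_m,f)\to0$ for every $f\in\mathcal F$, if and only if $\rho_m\sqrt m\to0$.*

*When this condition holds, one may take any $\varphi\in\mathcal A$, set $h=\{(\rho_m+1/m)\sqrt m\}^{1/4}$, and use*
$$T_m=\min(\hat\pi_\varphi,\ S_h+h)+\frac{h^2\int\varphi^2}{2\sqrt m}. \tag{6}$$
*Then $R_0(T_m)=R_0(\hat\pi_\varphi)+o(1/m)$. For large $m$, $ET_m\ge f(1)$ under every joint law with marginal $f\in\mathcal F$ and correlation at most $\rho_m$.*

## 6 EXAMPLES

Consider
$$f(p)=\pi_0+\beta(1-p)^\alpha,\qquad \alpha>0,\quad \beta=(1-\pi_0)(\alpha+1)>0. \tag{7}$$
For $c=\pi_0+\beta h^\alpha$ with $0<h\le1$, integration gives
$$A_c=\frac{\alpha\beta h^{\alpha+1}}{\alpha+1},\qquad 1+v(\varphi_c)=\frac{2\alpha+2}{(2\alpha+1)h}.$$
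By the Lemma, for $v\ge1/(2\alpha+1)$,
$$B_f(v)=\frac{\beta}{2\alpha+1}\left\{\frac{2\alpha+2}{(2\alpha+1)(1+v)}\right\}^{\alpha}. \tag{8}$$

LBE with power $n$ has bias $\beta(1+\alpha)^{-n-1}$ and null variance $\lambda/m$, where $\lambda=\binom{2n}{n}-1$. As $n$ grows, its bias is $\lambda^{-\log_4(1+\alpha)+o(1)}$, while the optimal order is $\lambda^{-\alpha}$. Table 1 gives values for small $n$.

**Table 1.** Bias divided by $\beta$ for $\alpha=2$, at equal null mean square error. The last column is a limit as $m\to\infty$.

| $n$ | $\lambda$ | LBE | Best average, $B_f(\lambda)/\beta$ | Best conservative estimator, $B_f(e\lambda)/\beta$ |
|---|---|---|---|---|
| 1 | 1 | 0.111 | 0.0720 | 0.0208 |
| 2 | 5 | 0.0370 | 0.00800 | 0.00135 |
| 3 | 19 | 0.0123 | 0.00072 | 0.000104 |

## 7 DISCUSSION

The particular transformations used in LBE can be improved by an unbounded factor in bias at equal null variance. The principle of averaging can be improved only by the factor $e$ and the remainder in (2), once conservativeness under hidden factors is required. If correlations are known to be $o(m^{-1/2})$, the estimator (6) makes LBE consistent for $f(1)$ at no first-order cost under the complete null.

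The results have several limits. They concern conservativeness in expectation, which is different from FDR control by a plug-in procedure. Mean square errors are compared under independence.

Theorem 1 uses the marginal mixture model, in which the status of a hypothesis may depend on the hidden class. We do not claim it for estimators that are only valid conditionally on the set of true nulls. The lower bounds of Theorems 3 and 4 do apply to such estimators.

Finally, Theorem 2 is not uniform in $f$. The estimator (4) establishes sharpness and is not recommended for routine use.

## APPENDIX

We use the following compactness fact twice.

**(C)** A sequence in $\mathcal A$ that is bounded in $L^2$ has a subsequence converging, pointwise on $[0,1)$ and in $L^1$, to an element of $\mathcal A$.

Indeed, every $\varphi\in\mathcal A$ satisfies $\varphi(p)\le1/(1-p)$, so Helly's selection theorem gives a pointwise limit. The $L^2$ bound gives uniform integrability and, by Fatou's lemma, square integrability of the limit.

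### 8.1 Proof of Theorem 1

*Step 1: separation on a grid.* Divide $[0,1]$ into $N\ge2$ equal cells. Let $\Delta_N$ be the simplex of densities constant on each cell, and let $\mathcal F_N=\Delta_N\cap\mathcal F$. The map $g\mapsto E_gT$ is a polynomial on $\Delta_N$, hence bounded. Its convex envelope
$$\tau(f)=\inf\Big\{\sum_rw_rE_{g_r}T:\ f=\sum_rw_rg_r,\ g_r\in\Delta_N\Big\},$$
taken over finite convex combinations, is finite and convex on $\Delta_N$. Conservativeness gives $\tau(f)\ge f(1)$ on $\mathcal F_N$.

In finite dimension, if a proper convex function dominates a proper concave function and the relative interiors of their domains meet, then an affine function lies between them (Rockafellar, 1970, Theorem 31.1). Here any step density with positive, strictly decreasing values lies in the relative interiors of both $\Delta_N$ and $\mathcal F_N$. Since densities integrate to one, the affine function can be written as $g\mapsto\int\psi g$ for a step function $\psi$. Thus
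$$\int\psi g\le E_gT\quad(g\in\Delta_N),\qquad \int\psi f\ge f(1)\quad(f\in\mathcal F_N). \tag{9}$$

*Step 2: making the transformation monotone.* Let $\Psi(x)=\int_0^x\psi$. Applying the second inequality of (9) to the uniform densities on $[0,i/N]$ gives $\Psi\ge0$ and $\Psi(1)\ge1$.

Let $\Phi$ be the greatest convex minorant of $\Psi$. Then $\Phi\ge0$, $\Phi(0)=0$ and $\Phi(1)=\Psi(1)$. Hence the step function $\varphi_N=\Phi'/\Phi(1)$ belongs to $\mathcal A$, and $\varphi_N\le\Phi'$.

On each maximal interval $I$ where $\varphi_N$ is constant, $\Psi-\Phi$ is non-negative and vanishes at both ends. Summation by parts gives $\int_I(\psi-\Phi')g\ge0$ for every step function $g$ that is non-increasing on $I$. Therefore
$$\int\varphi_Ng\le\int\psi g\le E_gT \tag{10}$$
for every $g\in\Delta_N$ that is non-increasing on each of these intervals. Such a $g$ need not be monotone on $[0,1]$.

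*Step 3: the variance.* Fix $f\in\mathcal F_N$. Put $\mu=\int\varphi_Nf$, $b=\mu-f(1)$ and $\sigma^2=\int(\varphi_N-\mu)^2f$. By (1) and (10), $\mu\le1$ and $0\le b\le R(T,f)^{1/2}$. We claim that
$$b^2+\sigma^2/m\le eR(T,f)+m^{-2}. \tag{11}$$

If $m\sigma^2<1$, this is immediate. Otherwise let $t=(m\sigma^2)^{-1/2}\le1$ and
$$g=f\,\{1+t(\varphi_N-\mu)\}.$$
The factor in braces is non-negative because $\varphi_N\ge0$ and $t\mu\le1$. It is constant on each interval $I$. So $g\in\Delta_N$ and (10) applies. With the Cauchy–Schwarz inequality,
$$b+\frac{\sigma}{\sqrt m}=\int\varphi_Ng-f(1)\le E_f\Big[\{T-f(1)\}\prod_i\{1+t(\varphi_N(P_i)-\mu)\}\Big]\le R(T,f)^{1/2}\Big(1+\frac1m\Big)^{m/2}.$$
Squaring proves (11).

*Step 4: passage to the limit.* At the uniform density, (11) bounds $v(\varphi_N)$ independently of $N$. By (C), $\varphi_N\to\varphi\in\mathcal A$ along a subsequence, which we fix for the rest of the proof.

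Let $f\in\mathcal F$. For large $N$, set $f_N(p)=c_Nf(\lceil Np\rceil/N)$, where $c_N$ normalizes the integral to one. Then $f_N\in\mathcal F_N$, $c_N\to1$, $f_N\to f$ almost everywhere and $f_N(1)\to f(1)$. Also $f_N\le2f$ for large $N$. By dominated convergence, $E_{f_N}T\to E_fT$ if $E_f|T|<\infty$, and $R(T,f_N)\to R(T,f)$ if $R(T,f)<\infty$.

Next, $\int\varphi_Nf_N\to\int\varphi f$. On $[0,1/2]$ this follows from $\varphi_N\le2$ and dominated convergence. On $(1/2,1]$ it follows from $f_N\le2$ and the $L^1$ convergence of $\varphi_N$.

Letting $N\to\infty$ in (10) with $g=f_N$ gives the second part of (i). Letting $N\to\infty$ in (11) at $f_N$, with Fatou's lemma for the variance, gives (ii).

Finally, let $Q=\sum_rw_rg_r^{\otimes m}$ have marginal $f\in\mathcal F$. Let $g_{r,N}$ be the step function of cell averages of $g_r$. These functions are uniformly bounded and converge to $g_r$ almost everywhere. Their mixture $\tilde f_N=\sum_r w_rg_{r,N}$ lies in $\mathcal F_N$. By (10) and (9),
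$$\int\varphi_N\tilde f_N\le\int\psi\tilde f_N\le\sum_rw_rE_{g_{r,N}}T .$$
Fatou's lemma on the left and dominated convergence on the right give $\int\varphi f\le E_QT$. ∎

### 8.2 Proof of the Lemma

(a) Suppose that $v(\varphi_c)=v$. We have $f\ge\min(f,c)=c-A_c\varphi_c$. For $\varphi\in\mathcal A$ with $v(\varphi)\le v$, the Cauchy–Schwarz inequality gives
$$\int\varphi f\ge c-A_c\int\varphi\varphi_c\ge c-A_c(1+v).$$
Both steps are equalities for $\varphi=\varphi_c$.

The function $c\mapsto v(\varphi_c)$ is continuous on $(f(1),\infty)$. It tends to $0$ as $c\to\infty$, because $(1-f/c)_+\to1$ boundedly. If it never equals $v$, it is therefore always below $v$. In that case $B_f(v)\le\int\varphi_cf-f(1)\le c-f(1)$ for every $c>f(1)$, so $B_f(v)=0$.

(b) Apply (C) and Fatou's lemma to a minimizing sequence. If $f>f(1)$ on $[0,1)$, the minimizer satisfies $\int\varphi\{f-f(1)\}>0$. ∎

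### 8.3 Proof of Theorem 2

We have $\int u^2\to v(\varphi)>0$. Take $m$ large enough that $t\le1$ and $\gamma\le1$. The function $u$ takes values in an interval of length at most $K$ contained in $[-1,K]$, so $L\ge0$.

Put $d=m^{-1/4}$ and $W=\gamma L-\bar u$. On $\{\bar u<-d\}$ we have $L\le\exp(tm\bar u)\le1$, and hence $0\le W\le2$.

For any density $g$, let $y=\int ug$. By Hoeffding's inequality, each of the events $\{\bar u-y\ge d/2\}$ and $\{\bar u-y\le-d/2\}$ has probability at most $\exp\{-md^2/(2K^2)\}=q$ under $g^{\otimes m}$.

*Conservativeness.* The maximum of $x/(1+tx)^m$ over $x\ge0$ is reached at $x=1/\{t(m-1)\}$ and equals $\gamma$. Therefore
$$E_gW=\gamma(1+ty)^m-y\ge0,$$
the case $y<0$ being obvious.

If $y\ge-d/2$, it follows that $E_g[W1\{\bar u\ge-d\}]\ge-2q$. If $y<-d/2$, the bound $W1\{\bar u\ge-d\}\ge-K1\{\bar u>0\}$ shows that this expectation is at least $-Kq$.

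In both cases $E_gT_m^*\ge\int\varphi g$. Averaging over the classes and using (1) proves that $T_m^*$ is conservative.

*Complete null.* Write
$$T_m^*-1=\gamma L+(\hat\pi_\varphi-1-\bar u)-W1\{\bar u<-d\}+2Kq .$$
The second term is centred, with variance at most $m^{-1}\int(\varphi-K)_+^2=o(1/m)$. The last two terms together have $L^2$ norm at most $2\sqrt q+2Kq=o(m^{-1/2})$. For the first term,
$$E_0(\gamma L)^2=\frac{\int u^2}{m}\Big(1-\frac1m\Big)^{2m-2}\Big(1+\frac1m\Big)^m\sim\frac{v(\varphi)}{em}.$$
Hence $R_0(T_m^*)\sim R_0(\hat\pi_\varphi)/e$.

*Other densities.* Let $f\in\mathcal F$ be non-uniform. Then $y=\int uf$ converges to
$$\int\varphi f-1=\tfrac12\iint\{\varphi(p)-\varphi(p')\}\{f(p)-f(p')\}\,dp\,dp'<0 .$$
The inequality is strict because both differences are non-zero when $p$ is near $0$ and $p'$ is near $1$. For large $m$,
$$E_f[\bar u^21\{\bar u\ge-d\}]\le K^2q,\qquad E_fL^2\le\exp(2tmy+mt^2K^2).$$
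Here $tm$ is of order $m^{1/2}$ and $mt^2K^2$ is of order $m^{1/4}$. Both bounds therefore decay faster than any power of $m$, and so does $E_f(T_m^*-\hat\pi_\varphi)^2$.

*Sharpness.* Take $\varphi=2\cdot1_{(1/2,1]}$ and $f_*=2\cdot1_{[0,1/2]}$. Then $mR_0(T_m^*)\to1/e$ and $R(T_m^*,f_*)\to0$.

Suppose that, for infinitely many $m$, some $\psi_m\in\mathcal A$ satisfies (2) for $T_m^*$ with a constant $C$ in place of $e$. At $f_*$ this gives $\int\psi_mf_*\to0$. Since $\int(f_*-1)^2=1$, the Cauchy–Schwarz inequality gives
$$v(\psi_m)\ge\Big(1-\int\psi_mf_*\Big)^2\to1 .$$
At the uniform density, the assumed inequality gives $v(\psi_m)\le C/e+o(1)$. Hence $C\ge e$. ∎

### 8.4 Proof of Theorem 3

Put $v=e\lambda$. If $B_f(v)=0$, then (5) follows from conservativeness under $f^{\otimes m}$. Otherwise the Lemma gives a $c$ with $v(\varphi_c)=v$. Write $A=A_c$ and set
$$t=\frac1{A\sqrt{mv}},\qquad \eta=\frac t{1+t},\qquad g=1+tA(\varphi_c-1).$$
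For large $m$, $g$ is a bounded density. Define
$$Q=\eta f^{\otimes m}+(1-\eta)g^{\otimes m}.$$

Since $(1-\eta)t=\eta$ and $f+(c-f)_+=c+(f-c)_+$, the marginal density of $Q$ is
$$\bar f=\pi+\eta(f-c)_+,\qquad \pi=1-\eta+\eta(c-A).$$
It belongs to $\mathcal F$, and $\bar f(1)=\pi$ because $f(1)<c$.

*Correlation.* Under $Q$, for $i\neq j$,
$$\operatorname{Cov}\{u(P_i),u(P_j)\}=\eta(1-\eta)\Big\{\int u(f-g)\Big\}^2\le\varrho_m\operatorname{Var}u(P_i),$$
where $\varrho_m=\eta(1-\eta)\int(f-g)^2/\bar f$. Both $g$ and $\bar f$ tend to $1$ uniformly, so
$$\sqrt m\,\varrho_m\to\frac{\int(f-1)^2}{A\sqrt v}. \tag{12}$$
Let $\kappa$ be any number greater than this limit.

*Lower bound.* For large $m$, $\kappa m^{-1/2}$-conservativeness gives $\eta E_fT_m+(1-\eta)E_gT_m\ge\pi$. Equivalently,
$$E_fT_m\ge c-A-(E_gT_m-1)/t .$$
Since $\int(g-1)^2=1/m$, the Cauchy–Schwarz inequality gives $E_gT_m-1\le\{eR_0(T_m)\}^{1/2}$. Therefore
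$$E_fT_m\ge c-A-A\{v\,e\,mR_0(T_m)\}^{1/2}. \tag{13}$$
The lower limit of the right side is at least $c-A(1+v)=f(1)+B_f(v)$. This proves (5).

*Attainment.* Let $\varphi$ attain $B_f(v)$. It is non-constant, because every non-constant element of $\mathcal A$ has integral less than $1$ against $f$, and some have variance at most $v$. By Theorem 2, the estimator (4) satisfies $mR_0(T_m^*)\to v(\varphi)/e\le\lambda$, and its bias at $f$ tends to $B_f(v)$.

*Form of the dependence.* The law $Q$ can be generated as follows. Declare each hypothesis null with probability $\pi$, independently of the other hypotheses and of the class. If $\pi<1$, give the non-null *P*-values the density $\eta(f-c)_+/(1-\pi)$ in both classes. Give the null *P*-values the densities
$$g_1=\frac{f-\eta(f-c)_+}{\pi},\qquad g_2=\frac{g-\eta(f-c)_+}{\pi}$$
in the first and second class respectively.

For large $m$ both are non-negative. They satisfy $\eta g_1+(1-\eta)g_2=1$, so the null *P*-values are uniform given the statuses.

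The density $g_1$ is non-increasing and $g_2$ is non-decreasing. A larger null *P*-value therefore makes the second class at least as probable, and in that class the other null *P*-values are stochastically larger. This is positive regression dependence. ∎

### 8.5 Proof of Theorem 4

*Necessity.* Suppose that $\rho_m\sqrt m\ge\kappa>0$ along a subsequence, and that $\limsup mR_0(T_m)\le\lambda$, where we may take $\lambda\ge1$. Use the density (7) with $\alpha=1$, and let $v=e\lambda$.

By Section 6, $A$ is proportional to $\beta$, while $\int(f-1)^2=\beta^2/12$. For a small fixed $\beta$, the limit (12) is therefore below $\kappa$. Inequality (13) then holds for large $m$ in the subsequence. Along it, the bias at $f$ has lower limit at least $B_f(v)>0$, so $R(T_m,f)$ does not tend to zero.

*Sufficiency.* Suppose that $\rho_m\sqrt m\to0$. Then $h\to0$ and $h\ge m^{-1/8}$. Take $m$ large enough that $h\le1$. Put $V=\int\varphi^2\ge1$ and $D=\hat\pi_\varphi-S_h$, so that (6) reads
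$$T_m=\hat\pi_\varphi-(D-h)_++\frac{Vh^2}{2\sqrt m}.$$

For $f\in\mathcal F$, non-negativity of the two transformations and Chebyshev's integral inequality give
$$\int(\varphi-h^{-1}1_{(1-h,1]})^2f\le V+1/h\le2V/h .$$
Under any joint law with marginal $f$ and correlation at most $\rho_m$, it follows that
$$\operatorname{Var}D\le(\rho_m+1/m)\,\frac{2V}h=\frac{2Vh^3}{\sqrt m}.$$
Since $(x-h)_+\le x^2/(4h)$ for all real $x$,
$$E(D-h)_+\le(ED)_++\frac{\operatorname{Var}D}{4h}\le(ED)_++\frac{Vh^2}{2\sqrt m}.$$
Hence $ET_m\ge\min(E\hat\pi_\varphi,ES_h)\ge f(1)$.

Under $f^{\otimes m}$, we have $\hat\pi_\varphi\to\int\varphi f\ge f(1)$ in $L^2$. Also $S_h+h\to f(1)$ in $L^2$, because $h\to0$ and $mh\to\infty$. The minimum is a Lipschitz function, so $R(T_m,f)\to0$.

Under the complete null, use
$$(D-h)_+\le(\hat\pi_\varphi-1-h/2)_++(1-S_h-h/2)_+ .$$
The variables $m(\hat\pi_\varphi-1)^2$ are uniformly integrable, by the central limit theorem and convergence of their means. As $h\sqrt m\to\infty$, the first term has $L^2$ norm $o(m^{-1/2})$.

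The second term is at most $1$. By Hoeffding's inequality it is non-zero with probability at most $\exp(-mh^4/2)\le\exp(-\sqrt m/2)$.

The added constant in (6) is also $o(m^{-1/2})$. Thus $E_0(T_m-\hat\pi_\varphi)^2=o(1/m)$, and so $R_0(T_m)=R_0(\hat\pi_\varphi)+o(1/m)$. ∎
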